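# How far the inverse Lipschitz assumption of the adaptive projection BFGS method can be weakened

Claude

*Autonomous unpublished manuscript*

**Abstract** Yuan, Zhao, Liu and Chen analysed the adaptive projection BFGS method (APT-BFGS) under the hypothesis that gradient differences are bounded below, as well as above, by a multiple of the distance $r$ between the points. We replace the lower bound by a multiple of $\omega(r)r$, where $\omega$ is positive, bounded and nondecreasing. Throughout we assume a bounded level set, a Lipschitz gradient, weak Wolfe–Powell steps and, as in the original analysis, sufficient decrease at every projected point. We prove three results. ① If $\int_0^1\omega(r)^2\,dr/r=\infty$, then $\liminf\|g_j\|=0$ in every dimension. ② This test is sharp in every dimension $n\ge4$. Whenever the integral is finite, there are a strictly convex function satisfying the lower bound, a starting point and a diagonal initial matrix for which the method fails with exact line searches. This holds for all admissible parameters of the method. ③ With no lower bound, convergence is guaranteed if and only if $n\le2$.

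**Keywords** BFGS method · Adaptive projection technique · Global convergence · Counterexample · Integral test

## 1 Introduction

This paper concerns the problem

$$\min\{\varphi(x)\mid x\in\mathbb R^n\},\tag{1.1}$$

where $\varphi$ is continuously differentiable with gradient $g$. We write $g_j=g(x_j)$ and $x\cdot y=x^Ty$, and $\|\cdot\|$ is the Euclidean or spectral norm. The BFGS method searches along $d_j=-H_jg_j$, where $H_j=B_j^{-1}$, and updates

$$B_{j+1}=B_j-\frac{B_js_js_j^TB_j}{s_j^TB_js_j}+\frac{y_jy_j^T}{s_j^Ty_j},\tag{1.2}$$

or equivalently

$$H_{j+1}=Q_jH_jQ_j^T+\frac{s_js_j^T}{s_j^Ty_j},\qquad Q_j=I-\frac{s_jy_j^T}{s_j^Ty_j}.\tag{1.3}$$

Here $s_j$ is the step and $y_j$ is a gradient difference. A trial step $u_j=\alpha_jd_j$, $\alpha_j>0$, satisfies the weak Wolfe–Powell (WWP) conditions if

$$\varphi(x_j+u_j)-\varphi(x_j)\le\zeta_1\,g_j\cdot u_j,\qquad g(x_j+u_j)\cdot u_j\ge\zeta_2\,g_j\cdot u_j.\tag{1.4}$$

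Under (1.4), BFGS converges for convex functions with bounded level sets and Lipschitz gradient, by Powell's argument [9]. Nonconvex counterexamples were given by Dai [2], Mascarenhas [8] and, for arbitrary Wolfe constants, Diao [3]. Liu et al. [7] recently showed that the DFP method can fail even on strongly convex functions. Li and Fukushima [6] restored the convergence of BFGS on nonconvex functions by skipping updates. Yuan et al. [10, 11] proposed instead to move the iterate by a projection, and APT-BFGS [12] is the adaptive form of that idea.

The convergence proof in [12] uses a lower bound on gradient differences that is not needed in [6] or [9]. We determine exactly how far this bound can be weakened in every dimension except three. In dimension three we show that it cannot be dropped.

Section 2 recalls the algorithm and states the question. Section 3 proves the convergence results, and Section 4 constructs the matching counterexamples.

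## 2 Motivation and algorithm

The parameters of APT-BFGS are called *admissible* if

$$\rho>0,\qquad 0<\zeta_1<\tfrac12,\qquad\zeta_1<\zeta_2<1,\qquad\mu>\zeta_2\rho,\qquad\alpha\in\mathbb R .$$

Its sufficient descent set is

$$SD=\{j\ge0\mid -g_j\cdot u_j\ge\rho\|u_j\|^2\|g_j\|^\alpha\}.$$

**Algorithm 1** (APT-BFGS [12], with stopping tolerance zero)

- **step 1:** Choose $x_0$ and $B_0\succ0$, and put $j=0$.
- **step 2:** Stop if $g_j=0$. Otherwise find $u_j=\alpha_jd_j$ satisfying (1.4), and put $y_j=g(x_j+u_j)-g_j$.
- **step 3:** If $j\in SD$, take the *ordinary step* $s_j=u_j$.
- **step 4:** If $j\notin SD$, take the *projection step*
$$s_j=\frac{P_j}{\|y_j\|^2}\,y_j,\qquad P_j=\mu\|u_j\|^2\|g_j\|^\alpha+u_j\cdot g(x_j+u_j).$$
- **step 5:** Put $x_{j+1}=x_j+s_j$, update by (1.2), increase $j$ and return to step 2.

As observed in [12], (1.4) gives $y_j\cdot u_j>0$ and

$$P_j>(\mu-\zeta_2\rho)\|u_j\|^2\|g_j\|^\alpha\qquad(j\notin SD).\tag{2.1}$$

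Hence all the matrices are positive definite.

Theorem 1 of [12] concludes that $\liminf\|g_j\|=0$. It assumes a bounded level set, sufficient decrease at projected points, an infinite set $SD$, and that differences of gradients and of points have the same order. Its proof uses the last hypothesis in both directions:

$$L_1\|x-x'\|\le\|g(x)-g(x')\|\le L_0\|x-x'\|.\tag{2.2}$$

The left inequality is a strong restriction for a nonconvex method, since injectivity of the gradient inside a bounded level set is equivalent to strict convexity there [4]. It enters because the projection step divides by $\|y_j\|$. On the other hand, sufficient decrease already keeps that step bounded, so one might expect the inequality to be unnecessary.

To measure how much of it is needed, we call a nondecreasing function $\omega:(0,\infty)\to(0,1]$ a *modulus*, and replace $L_1$ by a multiple of $\omega(\|x-x'\|)$.

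## 3 Global convergence of APT-BFGS

We consider infinite runs with admissible parameters.

**Assumption 1** The set $S_0=\{x\mid\varphi(x)\le\varphi(x_0)\}$ is bounded, and $g$ is Lipschitz continuous on $S_0$.

**Assumption 2** For every $j\notin SD$,

$$\varphi(x_{j+1})-\varphi(x_j)\le\zeta_1\,g_j\cdot u_j.\tag{3.1}$$

**Assumption 3** For a given modulus $\omega$, there is $m>0$ such that $\|y_j\|\ge m\,\omega(\|u_j\|)\|u_j\|$ for every $j\notin SD$.

**Remark 1** Assumption 2 is the descent assumption of [12], in the form in which it is used there (inequality (3.4) of that paper). With (1.4), it keeps all iterates and trial points in $S_0$. Assumption 3 concerns only the projection steps of the run, so it does not force convexity.

By the *compression* of $H$ to a subspace we mean the operator obtained by restricting the quadratic form of $H$ to that subspace.

**Lemma 1** *Let $j\notin SD$, $b=s_j/\|s_j\|$ and $\Pi_b=I-bb^T$. Then*

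$$H_{j+1}=\Pi_bH_j\Pi_b+\lambda_j^{-1}bb^T,\qquad\lambda_j:=\frac{\|y_j\|}{\|s_j\|}=\frac{\|y_j\|^2}{P_j}.\tag{3.2}$$

*The eigenvalues of $H_{j+1}$ are $\lambda_j^{-1}$ and $n-1$ numbers that interlace the eigenvalues of $H_j$.*

**Proof** Since $y_j=\lambda_js_j$, we have $Q_j=\Pi_b$ in (1.3). Apply Cauchy's interlacing theorem to the compression of $H_j$ to $b^\perp$. □

In Lemmas 2–4 we suppose that Assumptions 1 and 2 hold and that

$$\inf_j\|g_j\|>0.\tag{3.3}$$

Then $\|g_j\|$ and $\|g_j\|^\alpha$ lie between positive constants. The letter $C$ denotes positive constants that may depend on the run but not on the iteration. Put $c_j=-g_j\cdot u_j/(\|g_j\|\|u_j\|)$.

**Lemma 2** *We have $\sum_jc_j^2<\infty$ and, for all $j$,*

$$(\|H_j\|\|B_j\|)^{-1/2}\le c_j\le C\|u_j\|.\tag{3.4}$$

*Moreover:*

***Case (a)*** *If $j\in SD$, then $\|s_j\|^2+\|y_j\|^2\le C\,s_j\cdot y_j$, and hence $\|Q_j\|\le C$.*

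***Case (b)*** *If $j\notin SD$, then $\lambda_j\le C$, $c_j\le C\lambda_j$ and $\|y_j\|^2/\|u_j\|^2\le C\lambda_j$.*

**Proof** The number $g_j^TH_jg_j$ is at least $\|g_j\|^2/\|B_j\|$ and at least $\|H_jg_j\|^2/\|H_j\|$. This gives the left side of (3.4). The curvature condition gives

$$(1-\zeta_2)\|g_j\|c_j\le\|y_j\|\le C\|u_j\|,$$

which proves the right side. By (1.4) and (3.1), each iteration therefore lowers $\varphi$ by at least $c_j^2/C$, so $\sum c_j^2<\infty$.

In Case (a), $s_j\cdot y_j\ge(1-\zeta_2)\rho\|g_j\|^\alpha\|s_j\|^2$ and $\|y_j\|\le C\|s_j\|$.

In Case (b), use (2.1) and $u_j\cdot g(x_j+u_j)\le u_j\cdot y_j\le C\|u_j\|^2$. They place $P_j/\|u_j\|^2$ between positive constants, which gives the first and third bounds. Finally, $\|s_j\|\le\operatorname{diam}S_0$ gives $c_j\le C\|y_j\|\le C\lambda_j$. □

**Lemma 3** *Let $k(j)$ be the number of indices in $SD$ that are smaller than $j$. Then*

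$$\|B_j\|\le C(k(j)+1),\qquad\|H_j\|\le C^{k(j)+1},$$

*and $SD$ is infinite. If $n=2$, then $\|H_j\|\le C(k(j)+1)$.*

**Proof** An ordinary step gives $\|B_{j+1}\|\le\|B_j\|+C$. A projection step gives $\|B_{j+1}\|\le\max\{\|B_j\|,C\}$. This proves the first bound.

An ordinary step also gives $\|H_{j+1}\|\le C\|H_j\|+C$. At a projection step, Lemma 2 yields

$$\lambda_j^{-1}\le C(\|H_j\|\|B_j\|)^{1/2}\le\max\{\|H_j\|,C^2\|B_j\|\}.$$

Hence Lemma 1 gives

$$\|H_{j+1}\|\le\max\{\|H_j\|,\,C(k(j)+1)\}.\tag{3.5}$$

The second bound follows. If $SD$ were finite, (3.4) would bound $c_j$ away from zero, contrary to $\sum c_j^2<\infty$.

For $j\in SD$ put $\hat s_j=s_j/\|s_j\|$ and $T_j=\|B_js_j\|^2/(s_j^TB_js_j)\le\|B_j\|$. Since $B_js_j=-\alpha_jg_j$,

$$\hat s_j^TB_j\hat s_j=T_jc_j^2.\tag{3.6}$$

Now let $n=2$, and let $\nu$ be a unit vector orthogonal to $s_j$. Then $Q_j=Q_j\nu\nu^T$, because $Q_js_j=0$. The formula for a $2\times2$ inverse gives

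$$\nu^TH_j\nu=(\hat s_j^TB_j\hat s_j)\det H_j=T_jc_j^2\,\frac{\|H_j\|}{\|B_j\|}\le c_j^2\|H_j\|.$$

Thus $\|H_{j+1}\|\le Cc_j^2\|H_j\|+C$. Since $c_j\to0$, we get $\|H_{j+1}\|\le\max\{\|H_j\|,2C\}$ for all large $j\in SD$. Together with (3.5), this proves the last claim. □

The next lemma is the main estimate. It adapts the trace and determinant argument of Powell [9] and Byrd and Nocedal [1]. Both quantities are truncated so that projection steps, however numerous, cannot increase them.

**Lemma 4** *Write $SD=\{j_1<j_2<\cdots\}$ and*

$$\underline\lambda_k=\min\big(\{1\}\cup\{\lambda_j\mid j\notin SD,\ j<j_k\}\big).$$

*Then $\sum_k\underline\lambda_k<\infty$.*

**Proof** Fix $k$ and write $\ell=\underline\lambda_k$. The constants below do not depend on $k$. By Lemma 2, the numbers $\|y_j\|^2/(s_j\cdot y_j)$ have a finite upper bound $M$. If $h_1,\dots,h_n$ are the eigenvalues of $H_j$, define

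$$U_j=\sum_i\max\{h_i^{-1}-M,0\},\qquad W_j=\sum_i\ln\max\{\ell h_i,1\}.$$

Both are nonnegative, and

$$U_j\le\operatorname{tr}B_j\le U_j+nM,\qquad W_j\le\ln\det(I+\ell H_j)\le W_j+n\ln2.$$

**Case (a)**: $j\in SD$. Taking traces in (1.2) gives

$$U_{j+1}\le U_j+(n+1)M-T_j.\tag{3.7}$$

For every vector $\xi$ we have $\xi=Q_j^T\xi+y_j(s_j\cdot\xi)/(s_j\cdot y_j)$. By Lemma 2, this implies $I\preceq C(Q_jQ_j^T+\hat s_j\hat s_j^T)$. Put $A=I+\ell H_j$. Since $\ell\le1$, (1.3) yields

$$I+\ell H_{j+1}\preceq C\,(Q_jAQ_j^T+\hat s_j\hat s_j^T).$$

The matrix in parentheses is the inverse BFGS update of $A$ with the pair $(\hat s_j,\ y_j/(\hat s_j\cdot y_j))$. Its determinant is therefore $(\hat s_j^TA^{-1}\hat s_j)\det A$. Using $A^{-1}\preceq B_j/\ell$ and (3.6), we get

$$W_{j+1}\le W_j+C+\ln T_j+\ln(c_j^2/\ell).\tag{3.8}$$

**Case (b)**: $j\notin SD$ and $j<j_k$. Here $\ell\le\lambda_j\le M$, so the new eigenvalue $\lambda_j^{-1}$ contributes to neither sum. Interlacing gives $U_{j+1}\le U_j$ and $W_{j+1}\le W_j$.

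Now sum over $j\le j_k$. From (3.7), $\sum_{i\le k}\ln T_{j_i}\le\sum_{i\le k}T_{j_i}\le Ck$. Since $W_0\le\ln\det(I+H_0)$, (3.8) then gives

$$\underline\lambda_k\le C\,(c_{j_1}^2\cdots c_{j_k}^2)^{1/k}.$$

Carleman's inequality [5] states that $\sum_k(a_1\cdots a_k)^{1/k}\le\mathrm e\sum_ka_k$ for nonnegative $a_k$. Apply it with $a_k=c_{j_k}^2$. □

**Theorem 1** *Let Assumptions 1 and 2 hold for an infinite run of Algorithm 1. Then $\liminf_{j\to\infty}\|g_j\|=0$ in each of the following cases:*

1. *$SD$ is finite;*
2. *$n\le2$;*
3. *Assumption 3 holds with a modulus satisfying*

$$\int_0^1\frac{\omega(r)^2}{r}\,dr=\infty.\tag{3.9}$$

**Proof** Suppose that (3.3) holds. The first case contradicts Lemma 3.

If $n=1$, then $c_j=1$, contrary to Lemma 2. If $n=2$, Lemmas 1 and 3 give $\lambda_j^{-1}\le\|H_{j+1}\|\le Ck$ at every projection step $j<j_k$. Hence $\underline\lambda_k\ge1/(Ck)$, contrary to Lemma 4.

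In the third case, (3.4) and Lemma 3 provide $a>1$ such that $\|u_j\|\ge a^{-k}$ whenever $j<j_k$. Assumption 3 and Lemma 2 give $\underline\lambda_k\ge\omega(a^{-k})^2/C$. By monotonicity,

$$\sum_{k\ge1}\omega(a^{-k})^2\ge\frac1{\ln a}\int_0^{1/a}\frac{\omega(r)^2}{r}\,dr=\infty,$$

again contrary to Lemma 4. □

**Remark 2** The choice $\omega\equiv1$ gives Theorem 1 of [12] under (2.2), without the hypothesis that $SD$ is infinite.

## 4 Counterexamples

Fix admissible parameters. Throughout this section, either

$$n\ge4\ \text{ and }\int_0^1\frac{\omega(r)^2}{r}\,dr<\infty,\qquad\text{or}\qquad n=3\ \text{ and }\ \omega(r)=\min\{1,\sqrt r\}.\tag{4.1}$$

We modify $\frac12\|x\|^2$ in disjoint balls around points that approach a sphere. Liu et al. [7] use this way of realizing a trajectory in their DFP example, and Lemma 10 below parallels their separation estimate.

The matrix dynamics are specific to the projection step. For $n\ge4$, cycle $k$ has a scale $t_k$ and works as follows. One very large eigenvalue of $H$ permits an exponentially short trial step, on which the modulus allows curvature of order $t_k$. The resulting projection gives $H$ a second large eigenvalue, of order $t_k^{-2}$. This makes the next ordinary step almost orthogonal to the gradient, and that step in turn enlarges the first eigenvalue.

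### 4.1 Auxiliary lemmas

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac12]$ and $0$ on $[1,\infty)$.

**Lemma 5** *There are positive nonincreasing sequences $(t_k)_{k\ge0}$, with $\sum t_k^2$ arbitrarily small, such that*

$$t_{k+1}\ge t_k(1-t_k/2),\qquad\inf_k\,t_k/\omega(2^{-k})>0.\tag{4.2}$$

**Proof** By (4.1), the numbers $\omega_k=\omega(2^{-k})$ are square summable. For $0<\varepsilon\le1$ put

$$t_0=\varepsilon\omega_0,\qquad t_{k+1}=\max\{\varepsilon\omega_{k+1},\ t_k/(1+t_k/2)\}.$$

This sequence is nonincreasing and satisfies (4.2). Also $1/t_k=\min_{i\le k}\{1/(\varepsilon\omega_i)+(k-i)/2\}$. Hence $t_k\le\varepsilon$, and $t_k\le\max\{\omega_{\lceil k/2\rceil},4/k\}$ for $k\ge1$. Let $\varepsilon\to0$ and use dominated convergence. □

**Lemma 6** *For each $M\ge1$ there is $\Lambda\ge2$ with the following property. Let $r>0$, and let symmetric matrices satisfy $M^{-1}I\preceq A\preceq MI$ and $0\preceq G\preceq MI$. Then some $E\in C^\infty(\mathbb R^n)$ satisfies*

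$$E(\xi)=\tfrac12\xi^TG\xi\quad(\|\xi\|\le r),\qquad E(\xi)=\tfrac12\xi^TA\xi\quad(\|\xi\|\ge\Lambda r).$$

*Moreover $\nabla^2E\preceq\Lambda I$, and at each point either $\nabla^2E\succeq G$ or $\nabla^2E\succeq A/2$.*

**Proof** A linear change of variables and a rescaling reduce the claim to $A=I$ and $r=1$, with $M^2$ in place of $M$. Choose a smooth convex function $\psi$ that vanishes on $[0,1]$ and equals $s^2/2$ for $s\ge4$. It exists because a nondecreasing derivative can pass from $0$ to $4$ on $[1,4]$ with integral $8$. For $\Lambda\ge16$ put

$$E(\xi)=\psi(\|\xi\|)+\tfrac12\,\chi\!\left(\frac{\ln\|\xi\|}{\ln\Lambda}\right)\xi^TG\xi .$$

For $\|\xi\|\le4$ the cutoff equals $1$, so $\nabla^2E\succeq G$. Elsewhere $\nabla^2E=I+\chi G+O(M^2/\ln\Lambda)$. Take $\Lambda$ large. □

**Lemma 7** *Let $\varphi$ be strictly convex. Let $x$, $H$ and $g\ne0$ be the current point, inverse matrix and gradient, and put $p=-Hg/\|Hg\|$. Given $D>0$ and a unit vector $b$ with $b\cdot p>0$, define*

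$$Y=\frac{-g\cdot p}{b\cdot p},\qquad\hat\lambda=\frac YD,\qquad\hat\kappa=(\mu\hat\lambda\|g\|^\alpha)^{1/2},\qquad u=\frac Y{\hat\kappa}\,p.\tag{4.3}$$

*Suppose that $\hat\kappa<\rho\|g\|^\alpha$ and $\nabla\varphi(x+u)=g+Yb$. Then $u$ is the exact line search step, and Algorithm 1 takes a projection step to*

$$x_+=x+Db,\qquad H_+=\Pi_bH\Pi_b+\hat\lambda^{-1}bb^T .$$

**Proof** The search is exact because $(g+Yb)\cdot p=0$. The descent test fails because $-g\cdot u=Yb\cdot u\le\hat\kappa\|u\|^2$. Finally $P=\mu\|g\|^\alpha\|u\|^2=YD$, so $s=Db$, and Lemma 1 applies. □

We call this the *jump* with direction $b$ and length $D$. If $\varphi$ is a quadratic with Hessian $G$ on a ball containing $x$ and $x+u$, the gradient condition reads $Gp=\hat\kappa b$. On such a ball an exact step changes $\varphi$ by $\frac12g\cdot u$, so it satisfies (1.4).

**Lemma 8** *Let $H=hqq^T+K$ with $h>0$ and $K\succeq0$. Suppose that $q$ has orthogonal projection $\bar q\ne0$ on a two-dimensional subspace. Let $\xi$ be a unit vector of that subspace orthogonal to $q$. Then the eigenvalues $h'\ge\gamma'$ of the compression of $H$ to the subspace satisfy*

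$$h'\ge h\|\bar q\|^2,\qquad\gamma'\le\xi^TK\xi .$$

*A unit eigenvector $\nu'$ for $\gamma'$ satisfies $\sin^2\angle(\nu',\xi)\le\xi^TK\xi/(h\|\bar q\|^2)$.*

**Proof** Use the Rayleigh quotients at $\bar q$ and $\xi$, and the inequality $h(q\cdot\nu')^2\le\gamma'$. □

### 4.2 One cycle

Put $\kappa=2^{|\alpha|}\rho$. We choose, in this order:

1. a small absolute constant $\delta>0$;
2. a small constant $\lambda\in(0,\delta^2]$, depending on $\delta$ and the parameters;
3. the constant $\Gamma=2\big(2(\delta\lambda)^{-2}+\delta^2/\kappa+8/\lambda\big)$;
4. a sequence from Lemma 5 with $\sum t_k^2$ sufficiently small.

Constants in $O(\cdot)$ are absolute. Constants in $O_*(\cdot)$, and constants written $C_*$, may depend on $\delta$, $\lambda$ and the parameters, but not on $k$ or on the sequence. We write $A\asymp B$ if $A=O_*(B)$ and $B=O_*(A)$. Set

$$\ell_k=(t_k/\Gamma)^2,\qquad\eta_k=2^{-k}t_k^6 .$$

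For a unit vector $p$ and a vector $y$ with $0<\|y\|\le1$ and $p\cdot y\ge\delta\|y\|/4$, define

$$G[p,y]=\frac{yy^T}{p\cdot y}+I-pp^T .$$

Then

$$G[p,y]\,p=y,\qquad\frac{\delta^2\|y\|}{32}I\preceq G[p,y]\preceq\Big(1+\frac4\delta\Big)I.\tag{4.4}$$

For the lower bound, note that $G[p,y]\succeq\|y\|\,(I+yy^T/\|y\|^2-pp^T)$. The matrix in parentheses has least eigenvalue $1-\sin\angle(p,y)\ge\delta^2/32$.

If $n>4$, all constructed vectors lie in $\mathbb R^4\times\{0\}$. On the other coordinates $H$ is the identity, and we omit that block. If $n=3$, every term and condition involving $e$ or $\beta$ is omitted.

A pair $(z,H)$, with an orthonormal basis $(v,w,e,\nu)$, is a *$k$-state* if

$$H=hvv^T+\ell^{-1}ww^T+\beta^{-1}ee^T+\gamma\nu\nu^T,$$

where

$$h\ge\eta_k^{-3},\qquad\tfrac12\le\ell/\ell_k\le2,\qquad\tfrac12\le\beta/\lambda\le2,\qquad0<\gamma\le\Gamma t_k,\tag{4.5}$$

$$z\cdot e=0,\qquad|z\cdot w|\le\delta t_k,\qquad|z\cdot v|\le10\delta t_k,\qquad z\cdot\nu>0.\tag{4.6}$$

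Its *frame* $F$ is the matrix with columns $v,w,e$.

A *site* is a point $z$ together with a vector $\mathsf g$ and a smooth function $E$, called its *patch*. A function $\varphi$ *fits* a site of cycle $k$ if

$$\varphi(z+\xi)=\tfrac12\|z\|^2+\mathsf g\cdot\xi+E(\xi)\qquad(\|\xi\|\le2\lambda^{1/4}t_k).\tag{4.7}$$

**Lemma 9** *Let $(z,H)$ be a $k$-state with $0.95\le\|z\|\le1$, and put $t=t_k$. There are sites $(z,\mathsf g,E)$ and $(\tilde z,\tilde{\mathsf g},\tilde E)$ and a $(k+1)$-state $(z',H')$ with the following properties.*

*(i) Let $\varphi$ be a strictly convex $C^1$ function that fits both sites. Then Algorithm 1 with exact searches passes from $(z,H)$ to $(z',H')$ by one ordinary step and three projection steps (two if $n=3$). Conditions (1.4) and (3.1) hold, and each step starts with gradient norm in $[\frac12,2]$.*

*(ii) We have $\mathsf g-z=O(\delta t)$ and $\tilde{\mathsf g}-\tilde z=O(\delta t)$. Both patches equal $\frac12\|\xi\|^2$ for $\|\xi\|\ge\Lambda_0\lambda^{1/4}t$, where $\Lambda_0\ge2$ depends only on $\delta$ and $\kappa$. Their Hessians lie between $C_*^{-1}I$ and $C_*I$, except in a "flat ball" of radius $r_k$ about $\tilde z$, where the lower bound is $C_*^{-1}tI$. Here $r_k=O_*(2^{-k}t^4)$ if $n\ge4$, and $r_k=O_*(t^2)$ if $n=3$.*

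*(iii) Both $\|z\|^2-\|\tilde z\|^2$ and $\|\tilde z\|^2-\|z'\|^2$ lie in $[t^2/2,2t^2]$. Both $\tilde z-z$ and $z'-\tilde z$ equal $\|z\|tv+O(\delta t)$. The new frame is $F\Omega+O(t)$, where $\Omega$ is an orthogonal matrix independent of $k$. This matrix fixes a unit vector $a_*$ whose first coordinate is at least $\frac12$.*

**Proof** Subscripts in this proof are local to the cycle. Put $R=\|z\|$. Each gradient below equals $R\nu+O(t)$, so its norm lies in $[\frac12,2]$.

Each jump will have $D\le2t$ and $\hat\lambda\le2\lambda$. Since $\|u\|=D(\hat\lambda/(\mu\|g\|^\alpha))^{1/2}$, small $\lambda$ ensures

$$\hat\kappa<\min\{\tfrac12,\rho\|g\|^\alpha\},\qquad\|u\|\le\lambda^{1/4}D/4,\qquad|g\cdot u|\le Y\|u\|\le t^2/4.\tag{4.8}$$

**The ordinary step.** Put $\sigma=\delta\lambda Rt$ and $\mathsf g=R\nu-\sigma w$. The unit search direction is

$$p=\cos\theta\,w-\sin\theta\,\nu,\qquad\tan\theta=\frac{\gamma\ell}{\delta\lambda t}=O_*(t^2).$$

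Let $\nu_0=\sin\theta\,w+\cos\theta\,\nu$. By (4.5),

$$\gamma_0:=\nu_0^TH\nu_0\le\gamma+\frac{\tan^2\theta}{\ell}\le\gamma+\frac{2t^2}{(\delta\lambda)^2}.\tag{4.9}$$

Put $\sigma_0=-\mathsf g\cdot p=\sigma+O_*(t^2)$ and $a=p-(\nu_0+v)/\delta$. For small $\lambda$ we have $\sigma_0/\kappa\le\min\{\delta,\lambda^{1/4}\}\,t/2$.

On $\|\xi\|\le\lambda^{1/4}t$, the patch will be $\frac12\xi^TG_1\xi$ with $G_1p=\kappa a$. Since $a\cdot p=1$, the exact search gives

$$x_1=z+(\sigma_0/\kappa)p,\qquad g_1=\mathsf g+\sigma_0a.$$

This step satisfies $-\mathsf g\cdot u=\kappa\|u\|^2\ge\rho\|\mathsf g\|^\alpha\|u\|^2$, so it is ordinary. With $Q=I-pa^T$, (1.3) gives

$$H_1=hqq^T+K_1,\qquad q=v+p/\delta,$$

$$K_1=\gamma_0(\nu_0+p/\delta)(\nu_0+p/\delta)^T+\kappa^{-1}pp^T+\beta^{-1}ee^T .$$

**The first jump.** We have $g_1\cdot q=-\sigma_0/\delta$, $\|K_1\|=O_*(1)$ and $h\ge t^{-18}$. Hence the next unit search direction is $p_1=q/\|q\|+O_*(t^2)$. Also $a\cdot p_1=0$ exactly, because $H_1a=p/\kappa$ and $g_1\cdot p=0$. Choose

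$$b=\cos t\,v-\sin t\,\nu_0,\qquad D_1=-x_1\cdot b=Rt+O(\delta t).$$

Then $b\cdot p=0$ and $b\cdot p_1\ge\delta/2$. Formula (4.3) gives

$$Y_1=\lambda Rt+O_*(t^2),\qquad\hat\lambda_1=\lambda(1+O(\delta)).$$

Let $N$ be the orthogonal projector onto $\{p,p_1\}^\perp$, and define

$$G_1=\kappa aa^T+\hat\kappa_1\frac{bb^T}{b\cdot p_1}+N .$$

Then $G_1p=\kappa a$ and $G_1p_1=\hat\kappa_1b$, as required. The norm of $G_1$ is bounded in terms of $\delta$ and $\kappa$. Decomposing a vector $\xi$ along $p$, $p_1$ and the range of $N$ gives

$$\|\xi\|=O_*(|a\cdot\xi|+|b\cdot\xi|+\|N\xi\|),$$

so $G_1\succeq C_*^{-1}I$. Take $E$ from Lemma 6 with $(A,G,r)=(I,G_1,\lambda^{1/4}t)$. By (4.8), both $x_1$ and the trial point $x_1+u_1$ lie in the quadratic region.

The jump lands at $\tilde z=x_1+D_1b$, which is orthogonal to $b$ and $e$. Writing $\tilde R=\|\tilde z\|$, we obtain

$$\tilde R^2=\|x_1\|^2-D_1^2=R^2-R^2t^2+O(\delta t^2).\tag{4.10}$$

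Now $\varphi(x_1)=R^2/2-\sigma_0^2/(2\kappa)=R^2/2+O(\delta^2t^2)$. The second patch will vanish at $0$, so $\varphi(\tilde z)=\tilde R^2/2$. The decrease is at least $t^2/4$, and (4.8) gives (3.1).

Put $\hat\nu=\cos t\,\nu_0+\sin t\,v$. Apply Lemma 8 to $H_1$ on $\operatorname{span}\{p,\hat\nu\}$. In this plane, $\xi_0=\hat\nu-\delta\sin t\,p$ is orthogonal to $q$ and has norm at least $1$. It satisfies

$$\xi_0^TK_1\xi_0=\gamma_0(\cos t-\sin t)^2+\delta^2\sin^2t/\kappa .$$

The matrix after the jump is therefore

$$H_2=h_1v_1v_1^T+K_2,\qquad K_2=\hat\lambda_1^{-1}bb^T+\beta^{-1}ee^T+\gamma_1\nu_1\nu_1^T .$$

Here $(v_1,\nu_1)$ is obtained from $(p,\hat\nu)$ by a rotation through at most $2\delta t$, and by (4.9),

$$h_1\ge h/\delta^2,\qquad\gamma_1\le(1-t)\gamma+\big(2(\delta\lambda)^{-2}+\delta^2/\kappa\big)t^2.\tag{4.11}$$

Since $|\tilde z\cdot p|=|z\cdot p+\sigma_0/\kappa|\le2\delta t$, we also have

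$$\tilde z\in\operatorname{span}\{v_1,\nu_1\},\qquad|\tilde z\cdot v_1|\le4\delta t.\tag{4.12}$$

**The short jump, for $n\ge4$ only.** Define an orthonormal basis $(v_2,b,w',\nu_2)$ by two plane rotations:

$$\tilde e=\cos\delta\,e+\sin\delta\,v_1,\qquad v_2=\cos\delta\,v_1-\sin\delta\,e,$$

$$w'=\cos(\lambda t)\,\tilde e-\sin(\lambda t)\,\nu_1,\qquad\nu_2=\cos(\lambda t)\,\nu_1+\sin(\lambda t)\,\tilde e .$$

Put $\tilde{\mathsf g}=\tilde R\nu_1-\eta_kv_1$. Since $h_1\ge\eta_k^{-3}$, the unit search direction is $p_2=v_1+O(\eta_k^2)$. Thus

$$-\tilde{\mathsf g}\cdot p_2=\eta_k+O(\eta_k^2),\qquad w'\cdot p_2=\sin\delta+O(t^2).$$

Use the jump with direction $w'$ and length $D_2=Y_2/\ell_{k+1}$. It has

$$Y_2\asymp\eta_k,\qquad\hat\lambda_2=\ell_{k+1},\qquad\hat\kappa_2\asymp t,\qquad\|u_2\|\le D_2=O_*(2^{-k}t^4).$$

On $\|\xi\|\le D_2$, the patch $\tilde E$ will be $\frac12\xi^TG_2\xi$ with $G_2=G[p_2,\hat\kappa_2w']$. The jump reaches

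$$x_3=\tilde z+D_2w',\qquad g_3=\tilde{\mathsf g}+D_2G_2w'=\tilde R\nu_1+O_*(t^4).$$

Condition (3.1) holds because

$$\varphi(x_3)-\varphi(\tilde z)=-D_2\big(\lambda\tilde Rt+O_*(t^2)\big)\le-2\eta_kD_2\le\tilde{\mathsf g}\cdot u_2 .$$

The new matrix is $H_3=h_1\tilde q\tilde q^T+O_*(t^{-2})$, where

$$\tilde q=\Pi_{w'}v_1=\cos\delta\,v_2+\sin\delta\sin(\lambda t)\,\nu_2,\qquad g_3\cdot\tilde q=\lambda\tilde Rt\sin\delta+O_*(t^2).$$

Hence the next unit search direction is

$$p_3=-\tilde q/\|\tilde q\|+O_*(t^2).\tag{4.13}$$

If $n=3$, skip this jump and put $v_2=v_1$, $\nu_2=\nu_1$, $x_3=\tilde z$ and $H_3=H_2$.

**The last jump.** Make two more plane rotations:

$$\tilde b=\cos\delta\,b-\sin\delta\,v_2,\qquad\bar v=\cos\delta\,v_2+\sin\delta\,b,$$

$$b'=\cos t\,\tilde b-\sin t\,\nu_2,\qquad\bar\nu=\cos t\,\nu_2+\sin t\,\tilde b .$$

Use the direction $b'$ and the length $D_3=-x_3\cdot b'$. By (4.12), $D_3=\tilde Rt+O(\delta t)$. The landing point $z'=x_3+D_3b'$ is orthogonal to $b'$, and

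$$\|z'\|^2=\tilde R^2-\tilde R^2t^2+O(\delta t^2).\tag{4.14}$$

We now complete the patch $\tilde E$ so that this jump occurs.

*Case $n\ge4$.* By (4.13),

$$b'\cdot p_3=\sin\delta+O_*(t^2),\qquad Y_3=\frac{\lambda\tilde Rt}{\cos\delta}+O_*(t^2).$$

Thus $\hat\lambda_3=\lambda(1+O(\delta))$, $\hat\kappa_3\asymp1$ and $\|u_3\|\asymp t$. Put

$$\bar u=D_2w'+u_3,\qquad\bar y=D_2G_2w'+Y_3b',\qquad G_3=G\big[\bar u/\|\bar u\|,\ \bar y/\|\bar u\|\big].$$

The two arguments equal $p_3+O_*(t^3)$ and $\hat\kappa_3b'+O_*(t^3)$. So (4.4) applies, and gives $G_3\bar u=\bar y$ and $G_3\succeq C_*^{-1}I$.

Apply Lemma 6 with $(A,G,r)=(I,G_3,\lambda^{1/4}t)$. Near the origin, replace the resulting function by the one that Lemma 6 gives for $(G_3,G_2,D_2)$. This defines $\tilde E$. The replacement takes place in a ball of radius $r_k=O_*(D_2)$, which is the flat ball.

The vector $\bar u$ lies outside this ball, in the region with Hessian $G_3$. Since $x_3+u_3=\tilde z+\bar u$,

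$$\nabla\varphi(x_3+u_3)=\tilde{\mathsf g}+\bar y=g_3+Y_3b',$$

$$\varphi(x_3+u_3)-\varphi(x_3)=\tfrac12\,g_3\cdot u_3+O_*(t^4).$$

So Lemma 7 applies. Condition (1.4) holds because $-g_3\cdot u_3\asymp t^2$ and $\zeta_1<\frac12$. Put $e'=b'$.

*Case $n=3$.* Put $\tilde{\mathsf g}=\tilde R\nu_1+\ell_{k+1}D_3\sin\delta\,v_1$. The last coefficient is $\asymp t^3$, so $p_3=-v_1+O_*(t^{15})$. Then (4.3) gives

$$\hat\lambda_3=\ell_{k+1}(1+O_*(t^2)),\qquad\hat\kappa_3\asymp t,\qquad\|u_3\|\asymp t^2 .$$

Take $\tilde E$ from Lemma 6 with $(A,G,r)=(I,G[p_3,\hat\kappa_3b'],\|u_3\|)$. It differs from $\frac12\|\xi\|^2$ only in a ball of radius $r_k=O_*(t^2)$, which is the flat ball. Put $w'=b'$.

In both cases, (ii) follows from Lemma 6, (4.4), (4.6) and (4.12).

It remains to check (3.1) for the last jump. This uses the value of $\varphi$ at $z'$, which is the first site of the next cycle. Accordingly, in (i) the function is also understood to satisfy $\varphi(z')=\frac12\|z'\|^2$; this is automatic once it fits that site, as it will in Theorem 2. Since $\varphi(x_3)=\tilde R^2/2+O_*(t^4)$, (4.14) shows that the decrease is at least $t^2/4$. By (4.8), (3.1) holds, and (i) is proved.

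**The new state.** The vectors $w'$ and $e'$ are eigenvectors of the final matrix $H'$, with eigenvalues in the ranges required by (4.5). On the remaining plane $\operatorname{span}\{\bar v,\bar\nu\}$, the matrix $H'$ is the compression of $H_2$. From the rotations,

$$v_1\cdot\bar v\ge\cos^2\delta,\qquad|v_1\cdot\bar\nu|=\big|\cos t\,(v_1\cdot\nu_2)-\sin t\sin\delta\,(v_1\cdot v_2)\big|\le\delta t .$$

Let $\xi$ be the unit vector of this plane that is orthogonal to $v_1$ and close to $\bar\nu$. Its angle with $\bar\nu$ is at most $\delta t/\cos^2\delta$. Hence $\|\xi-\nu_1\|\le2t$ and $\xi^TK_2\xi\le\gamma_1+8t^2/\lambda$.

By Lemma 8, the new eigenvectors $(v',\nu')$ are obtained from $(\bar v,\bar\nu)$ by a rotation through at most $2\delta t$. By (4.11), (4.2) and the choice of $\Gamma$, their eigenvalues satisfy

$$h'\ge\frac{h\cos^4\delta}{\delta^2}\ge27h\ge\eta_{k+1}^{-3},$$

$$\gamma'\le(1-t)\gamma+\tfrac12\Gamma t^2\le\Gamma t(1-t/2)\le\Gamma t_{k+1}.$$

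This proves (4.5) for $k+1$.

By (4.12), $|z'\cdot\bar v|=|\tilde z\cdot\bar v|\le4\delta t$, so $|z'\cdot v'|\le6\delta t\le10\delta t_{k+1}$. If $n=3$, then $z'\cdot w'=0$. If $n\ge4$, then $z'\cdot e'=0$ and

$$|z'\cdot w'|\le4\delta^2t+\lambda t+D_2\le\delta t_{k+1}.$$

Also $z'\cdot\nu'=R+O(t)>0$. This proves (4.6) for $k+1$.

**Proof of (iii).** The norm bounds follow from (4.10) and (4.14). The displacement formulas follow from $b=v+O(t)$, $b'=v+O(\delta)$ and the step lengths above.

For $n\ge4$ we have $(v_1,e,b)=(w,e,v)+O(t)$. Up to a further $O(t)$, the frame $(v',w',e')$ results from this triple by the two fixed rotations through $\delta$. Thus $\Omega\in SO(3)$, and it is within $O(\delta)$ of a cyclic permutation. For $n=3$, $\Omega$ is a transposition composed with a rotation through $\delta$, so it is a reflection of the plane.

In both cases $\Omega$ fixes a unit vector that tends to a normalized vector of ones as $\delta\to0$. Its first coordinate tends to $1/\sqrt3$ or $1/\sqrt2$, so it is at least $\frac12$ for small $\delta$. □

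### 4.3 The objective function

Start with coordinate vectors $v,w,e,\nu$, the point $z=\nu$, and any diagonal $H$ satisfying (4.5) for $k=0$. Apply Lemma 9 repeatedly. The total decrease of $\|z\|^2$ is at most $4\sum t_k^2$, so the condition $\|z\|\ge0.95$ persists.

List the resulting sites in order as $(z_i,\mathsf g_i,E_i)$, $i\ge0$, and put $\tau_i=t_{\lfloor i/2\rfloor}$.

**Lemma 10** *There is an absolute constant $\varepsilon_0>0$ such that $\|z_j-z_i\|\ge\varepsilon_0\tau_i$ for all $j>i$.*

**Proof** Let $F_k$ be the frame of cycle $k$, and define unit vectors $f_i=F_{\lfloor i/2\rfloor}a_*$. Lemma 9(iii) gives

$$f_{i+1}-f_i=O(\tau_i),\qquad\|z_{i+1}-z_i\|\le2\tau_i,\qquad(z_{i+1}-z_i)\cdot f_i\ge\tau_i/3 .$$

Choose a sufficiently small absolute constant $\varepsilon_1\le\frac12$.

Suppose first that $\tau_i+\dots+\tau_{j-1}\le\varepsilon_1$. Then $(z_{l+1}-z_l)\cdot f_i\ge\tau_l/4$ for $i\le l<j$, so $\|z_j-z_i\|\ge\tau_i/4$.

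Otherwise, let $J\le j$ be the first index with $\tau_i+\dots+\tau_{J-1}>\varepsilon_1$. By (4.2), $\tau_l\ge\tau_i/2$ for $i\le l<J$. Therefore

$$2\|z_j-z_i\|\ge\|z_i\|^2-\|z_j\|^2\ge\frac12\sum_{l=i}^{J-1}\tau_l^2\ge\frac{\varepsilon_1\tau_i}4 .$$

Take $\varepsilon_0=\varepsilon_1/8$. □

**Theorem 2** *Fix admissible parameters, and let $n$ and the modulus $\omega$ satisfy (4.1). There are $m>0$ and a function $\varphi\in C^1(\mathbb R^n)$ with globally Lipschitz gradient, equal to $\frac12\|x\|^2$ for $\|x\|\ge2$, such that*

$$(g(x)-g(x'))\cdot(x-x')\ge m\,\omega(\|x-x'\|)\,\|x-x'\|^2\qquad(x\ne x').\tag{4.15}$$

*In particular, $\varphi$ is strictly convex. There are also a point $x_0$ and a diagonal $B_0\succ0$ for which Algorithm 1 with exact line searches satisfies (1.4) and Assumptions 1–3, has an infinite set $SD$, and obeys*

$$\|g_j\|\ge\tfrac12\qquad\text{for all }j\ge0 .$$

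**Proof** Define

$$\Delta_i(\xi)=E_i(\xi)-\tfrac12\|\xi\|^2+\chi\!\left(\frac{3\|\xi\|}{\varepsilon_0\tau_i}\right)(\mathsf g_i-z_i)\cdot\xi,$$

$$\varphi(x)=\tfrac12\|x\|^2+\sum_{i\ge0}\Delta_i(x-z_i).$$

Since $\Lambda_0$ does not depend on $\lambda$, we may require $\Lambda_0\lambda^{1/4}\le\varepsilon_0/6$. Then $\Delta_i$ is supported in $\|\xi\|\le\varepsilon_0\tau_i/3$. By Lemma 10, the summands have disjoint supports. For $\|\xi\|\le\varepsilon_0\tau_i/6$ the cutoff equals $1$, so $\varphi$ fits every site.

For $\|\xi\|\ge\varepsilon_0\tau_i/6$, only the cutoff term of $\Delta_i$ remains. Its Hessian is $O(\delta/\varepsilon_0)$ by Lemma 9(ii). As $\varepsilon_0$ is absolute, this has norm at most $\frac12$ for small $\delta$.

Every partial sum defining $\varphi$ is therefore smooth, with Hessian at most $C_*I$. Its Hessian is at least $C_*^{-1}I$ outside the flat balls, and at least $C_*^{-1}t_kI$ in the $k$th flat ball. Since $\Delta_i=O_*(\tau_i^2)$ and $\nabla\Delta_i=O_*(\tau_i)$, the partial sums and their gradients converge uniformly. So $\varphi$ has a Lipschitz gradient. It now suffices to prove (4.15) for the partial sums with a common $m$.

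Enlarge each flat ball by the factor $3$. The enlarged balls are disjoint because $r_k=O_*(t_k^2)$. Put $r=\|x-x'\|$, and integrate the Hessian along the segment from $x'$ to $x$.

**Case (a)**: the segment lies in the $k$th enlarged ball. Then $r\le6r_k$, and the left side of (4.15) is at least $t_kr^2/C_*$. If $n\ge4$, then $6r_k\le2^{-k}$, so $\omega(r)\le\omega(2^{-k})$. By (4.2), this is at most a fixed multiple of $t_k$. If $n=3$, then $\omega(r)\le\sqrt{6r_k}=O_*(t_k)$.

**Case (b)**: the segment lies in no enlarged ball. If it meets the $k$th flat ball, it has length at most $2r_k$ inside that ball and at least $2r_k$ in the surrounding shell. So at least half of the segment is outside all flat balls. The left side of (4.15) is then at least $r^2/(2C_*)\ge\omega(r)r^2/(2C_*)$.

This proves (4.15), and hence strict convexity and Assumption 3. Assumption 1 holds because $\varphi=\frac12\|x\|^2$ for $\|x\|\ge2$.

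Finally, $\varphi$ fits all sites, so Lemma 9(i) applies to every cycle. By induction, the run from the initial state follows the constructed cycles. It satisfies (1.4) and (3.1), takes one ordinary step per cycle, and has $\|g_j\|\ge\frac12$. □

**Remark 3** The stopping tolerance in [12] is below $\frac12$, so this run never stops. The failure is caused by the projection. The function is convex with Lipschitz gradient, so ordinary BFGS steps satisfy $\|y_j\|^2\le C\,s_j\cdot y_j$. Powell's argument [9] then shows that ordinary BFGS with WWP steps converges from the same $x_0$ and $B_0$.

**Corollary 1** *Fix admissible parameters, and consider all infinite runs of Algorithm 1, on all functions on $\mathbb R^n$, that satisfy Assumptions 1 and 2.*

1. *Every such run has $\liminf\|g_j\|=0$ if and only if $n\le2$.*
2. *Let $n\ge4$. Every such run that satisfies Assumption 3 has $\liminf\|g_j\|=0$ if and only if $\omega$ satisfies (3.9).*

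*Both statements remain true if only strictly convex functions and exact line searches are considered.*

**Proof** Combine Theorems 1 and 2. □

For example, let $n\ge4$ and $a\ge0$. Under Assumptions 1 and 2, a lower bound of order $r/(\ln(1/r))^a$ on gradient differences at small distances $r$ guarantees convergence exactly when $a\le\frac12$. No lower bound of order $r^{1+\varepsilon}$ with $\varepsilon>0$ is sufficient.

## 5 Conclusions and future works

Assume a bounded level set, a Lipschitz gradient and sufficient decrease at projected points. Then the lower inequality in (2.2) can be removed in one and two dimensions, with no convexity requirement. It cannot be removed in any higher dimension, even for strictly convex functions and exact line searches. From dimension four on, it can be weakened exactly as far as the integral test (3.9) allows. No choice of the parameters, including the adaptive exponent $\alpha$, changes these conclusions. In particular, securing the descent assumption, which [12] proposes as future work, would not by itself make the method convergent for all functions with Lipschitz gradient and bounded level sets.

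Three questions are left open. (i) In dimension three, (3.9) is sufficient and $\omega(r)=\min\{1,\sqrt r\}$ is not, but we have not found the exact threshold. (ii) Our examples start from an ill-conditioned diagonal matrix, and we do not know whether $B_0=I$ can be used. (iii) Our examples have Lipschitz gradients, and we do not know whether continuity of the Hessian changes the threshold.
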